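# How Many Signals Does Coordinated Frequency Control through MTDC Transmission Systems Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least amount of communication with which $n$ asynchronous AC areas, joined by a multi-terminal HVDC (MTDC) grid, can restore their frequencies, share generation optimally and minimize their DC voltage deviations. We use the linear model of Andreasson et al., admit all smooth time-invariant controllers with exponentially stable equilibria, and count one-way, point-to-point scalar channels. If the line resistances are uncertain, the minimum is $2n-2$ channels for meeting the objective exactly, and $n$ for meeting it in the limit of a controller parameter. These numbers are the rank and the border rank of a tensor that Strassen introduced for fast matrix multiplication. If the resistances are known, the DC grid can replace some channels, and we find both minima for every grid. With uncertain resistances, channels can be saved but precision cannot: to leading order, accuracy $\varepsilon$ requires $(2n-2)\log_2(1/\varepsilon)$ binary digits of total signal precision, measured by first-order sensitivities, for any fixed number of channels.

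## 1. Introduction

An MTDC grid allows asynchronous AC systems to pool their frequency control reserves. A deficit in one area can then be covered by the cheapest generation in all of them. The areas have no common frequency, however, and the DC voltage differs from terminal to terminal. Controllers for optimal sharing therefore rely on communication, often over long distances and between different operators.

Dai et al. (2010) use a consensus protocol together with a slack terminal that holds the DC voltage. Andreasson et al. (2015) pose a more demanding objective: nominal frequencies, least generation cost and, subject to these, least weighted voltage deviation. Their controller sends two variables in both directions over each link of a connected graph, which amounts to at least $4(n-1)$ scalar channels. They obtain the objective in the limit where a ratio of gains tends to zero. Andreasson et al. (2017) extend the analysis to multi-machine areas and dynamic cable models. Watson and Lestas (2018) treat more general hybrid AC/DC networks.

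Reducing communication has mainly been studied for synchronous AC grids. Dörfler and Grammatico (2017) gather measurements at one node and broadcast one price. Parandehgheibi et al. (2016) and Zhang and Modiano (2018) study control with failed or missing links, and let power lines stand in for them. These papers analyze particular controllers. Bounds valid for all protocols are known for static computation and resource allocation (Mount and Reiter, 1974; Abelson, 1980), and recently for two-party algebraic problems (Blanc et al., 2026). In those settings no physical network carries information between the parties.

In this paper we ask how many scalar channels the objective of Andreasson et al. (2015) requires, and whether it matters that the objective is met only in a limit. To our knowledge, neither question has been posed before. For smooth time-invariant controllers with exponentially stable equilibria, the answers are as follows.

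| Line resistances | Currents measured at a terminal | Exactly | In the limit |
|---|---|---|---|
| uncertain | total, or each line | $2n-2$ | $n$ |
| known, outside a null set | total | $2n-2-\nu$ | $n$ (for $n\ge3$) |
| known | each line | $n-2+\operatorname{dom}$ | $n-u$ |

Here $\nu$ and $\operatorname{dom}$ are the matching number and the domination number of the DC grid, and $u$ is the number of terminals adjacent to all others. For uncertain resistances we also prove that any design with fewer than $2n-2$ channels becomes arbitrarily sensitive to channel errors as its accuracy improves.

The main step is to show that, with uncertain resistances, the channels of any exact controller decompose a fixed tensor into rank-one terms, one term per channel. The tensor is that of Strassen (1987). Its rank and border rank are known; see Christandl et al. (2018). We also borrow the substitution method (Bürgisser et al., 1997) and the coefficient extraction of Bini (1980). The reduction from feedback control and the resulting bounds are the contribution of this paper.

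Section 2 defines the model and the controller class. Section 3 constructs the controllers and proves that their channel counts are minimal. Section 4 applies the results to a six-terminal test system, and Section 5 concludes.

## 2. Model and problem setup

### 2.1 Notation

The DC grid is a connected simple graph $\mathcal G$ on the terminals $1,\dots,n$, where $n\ge2$. The neighbors of $i$ form the set $\mathcal N_i$. Line $ij$ has conductance $g_{ij}=g_{ji}>0$, and $\mathcal L$ is the corresponding weighted Laplacian. We write $e_i$ for the unit vectors, $1_n$ for the all-ones vector, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for induced norms.

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, whose sum is the given form. The *border rank* is the least $N$ for which the form is a limit of forms of rank at most $N$.

### 2.2 Model

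We use the model of Andreasson et al. (2015), in units where the nominal voltage is one. All variables are deviations from an operating point:

$$
m_i\dot\omega_i=P_i^{\rm gen}+P_i^m-P_i^{\rm inj},\qquad
C_i\dot V_i=P_i^{\rm inj}-\sum_{j\in\mathcal N_i}I_{ij},\qquad
I_{ij}=g_{ij}(V_i-V_j).\tag{1}
$$

Here $\omega_i$ is the frequency, $V_i$ the DC voltage, $m_i>0$ the inertia and $C_i>0$ the capacitance. The load $P_i^m$ is constant and unknown. The generation $P_i^{\rm gen}$ and the converter injection $P_i^{\rm inj}$ are the control inputs.

**Objective 1** (Andreasson et al., 2015). Let $f_i^P,f_i^V>0$ be given. In steady state, $\omega=0$, and the generation minimizes $\sum_i f_i^P(P_i^{\rm gen})^2$ subject to power balance. Subject to this, the voltages minimize $\sum_i f_i^VV_i^2$.

Define the marginal costs $\lambda_i=f_i^PP_i^{\rm gen}$, and let $\beta=\sum_i1/f_i^P$. Optimal generation means equal marginal costs, and it fixes $V$ up to a common shift. Hence an equilibrium satisfies Objective 1 if and only if $\omega=0$ and the error

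$$
E=\Phi(\lambda,V):=\big((f^V)^TV,\ \lambda_1-\lambda_n,\ \dots,\ \lambda_{n-1}-\lambda_n\big)
$$

vanishes. We index its components by $0,\dots,n-1$.

At any equilibrium, $P^{\rm gen}+P^m=\mathcal LV$. This equation has two consequences for fixed $g$.

**(F1)** The pair $(P^{\rm gen},V)$ is a linear function of $(P^m,E)$. In particular, it differs from the optimum by $O(|E|)$.

**(F2)** As $P^m$ ranges over $\mathbb R^n$, the optimal $(\lambda,V)$ ranges over all pairs $(x_01_n,V)$ with $x_0\in\mathbb R$ and $V\perp f^V$.

Terminal $i$ measures $y_i=(\omega_i,V_i,J_i)$, where $J_i=\Gamma_iV$ is one of the following:

- the total current $\sum_jI_{ij}$ (*terminal measurements*);
- the vector $(I_{ij})_{j\in\mathcal N_i}$ (*line measurements*).

It runs a controller of any finite order,

$$
\dot X_i=F_i(X_i,y_i,\sigma_i^{\rm in}),\qquad
(P_i^{\rm gen},P_i^{\rm inj},\sigma_i^{\rm out})=H_i(X_i,y_i,\sigma_i^{\rm in}),\tag{2}
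$$

where $F_i$ and $H_i$ are continuously differentiable. A *channel* $c$ carries one component $\sigma_c$ of the output vector $\sigma^{\rm out}$ of a terminal $c^-$ to one component of the input vector $\sigma^{\rm in}$ of another terminal $c^+$. Any two terminals may be joined by any number of channels. We assume that the channels form no algebraic loop.

One fixed controller must work for all $\theta=(P^m,g)$ in a set $\Theta$. We consider two cases.

- *Uncertain resistances:* $\Theta$ is a nonempty open set whose closure is compact and contained in the region $g>0$. It may be arbitrarily small.
- *Known resistances:* $g$ is fixed, and $P^m$ ranges over a nonempty bounded open set.

A controller is *admissible* if, for each $\theta\in\Theta$, the closed loop has an equilibrium that depends continuously on $\theta$ and has a Hurwitz Jacobian. By the implicit function theorem, the equilibrium values $\omega(\theta)$, $E(\theta)$ and $\sigma_c(\theta)$ are then continuously differentiable.

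**Definition 1.** $N_{\rm exact}$ is the least number of channels of an admissible controller with $\omega(\theta)=0$ and $E(\theta)=0$ on $\Theta$. $N_{\lim}$ is the least $N$ for which some sequence of admissible controllers, each with at most $N$ channels, makes $\omega(\theta)$, $E(\theta)$ and their first derivatives tend to zero uniformly on $\Theta$.

For known resistances, let $\mathcal M_i\subset\mathbb R^n$ be spanned by $e_i$ and the rows of $\Gamma_i$. Terminal $i$ can thus evaluate $\mu^TV$ for every $\mu\in\mathcal M_i$.

**Definition 2.** A set $S$ of terminals is *observing* if $f^V\in\sum_{i\in S}\mathcal M_i$. We denote by $\rho$ the least size of an observing set, and by $\rho_1$ the number of observing sets of size one.

The set of all terminals is observing, so $1\le\rho\le n$.

## 3. Secondary frequency control with minimal communication

### 3.1 Controller structure

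We construct four linear controllers. All of them use the converter law

$$
P_i^{\rm inj}=P_i^{\rm gen}+K^\omega\omega_i+\xi_i,\qquad \dot\xi_i=K^{\omega,I}\omega_i,\tag{3}
$$

with $K^\omega,K^{\omega,I}>0$. They differ in how the generation is set.

**Controller A (tree).** Choose $\tau$ such that $\tilde C_i:=\tau f_i^V-C_i>0$ for all $i$. With $K^V>0$, let

$$
P_i^{\rm gen}=\frac{\Lambda}{f_i^P}-K^V(V_i-\psi_i),\qquad
\tilde C_i\dot\psi_i=K^V(V_i-\psi_i),\qquad
Q_i=C_iV_i+\tilde C_i\psi_i.\tag{4}
$$

Thus $Q_i$ is the charge on the physical capacitor and on a virtual one. Partial sums of the $Q_i$ are sent up a spanning tree rooted at terminal 1. The root forms $Q=\sum_iQ_i$ and runs

$$
\dot\Lambda=-\Lambda-K^QQ-\chi,\qquad \dot\chi=K^{Q,I}Q,\qquad K^Q>K^{Q,I}>0.\tag{5}
$$

The price $\Lambda$ is sent down the tree. This takes $2n-2$ channels. The architecture is of gather-and-broadcast type (Dörfler and Grammatico, 2017), and virtual capacitance is also used by Watson and Lestas (2018).

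**Controller B (ring).** Let $\gamma>0$. The terminals send one signal each along the directed ring $1\to2\to\dots\to n\to1$:

$$
\sigma_1=\Lambda,\qquad \sigma_i=\sigma_{i-1}+\gamma Q_i\quad(i=2,\dots,n).
$$

Terminal $i$ uses (4) with $\sigma_i$ in place of $\Lambda$. Terminal 1 recovers $Q=Q_1+(\sigma_n-\Lambda)/\gamma$ and runs (5). This takes $n$ channels. There is no algebraic loop, since $\Lambda$ is a state.

**Controller C (known resistances).** Choose an observing set $S$ of size $\rho$, and write $f^V=\sum_{i\in S}\mu_i$ with $\mu_i\in\mathcal M_i$. The measured values $\mu_i^TV$ are summed along a tree on $S$, which gives $E_0=(f^V)^TV$ at its root. The root runs

$$
\Lambda=-2\kappa E_0-\chi,\qquad \dot\chi=\kappa^2E_0-\gamma\chi,\tag{6}
$$

with $\kappa>0$ and $\gamma=0$. It sends $\Lambda$ to all other terminals, and $P_i^{\rm gen}=\Lambda/f_i^P$. This takes $(\rho-1)+(n-1)$ channels.

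**Controller D (known resistances, $\rho_1\ge1$).** Each terminal that is observing on its own runs a private copy of (6) with $\gamma>0$. One of them sends its price to the $n-\rho_1$ remaining terminals. Each terminal sets $P_i^{\rm gen}$ equal to its price divided by $f_i^P$. This takes $n-\rho_1$ channels.

### 3.2 Stability analysis

**Proposition 1.** *Controller A is admissible and satisfies Objective 1 exactly, for all loads and all positive conductances. For small $\kappa$, Controller C is admissible and exact for the given conductances. As $\gamma\to0$, Controller B, and Controller D with a fixed small $\kappa$, are admissible and satisfy Objective 1 in the limit, in the sense of Definition 1.*

*Proof.* By (1) and (3), $m_i\dot\omega_i=P_i^m-K^\omega\omega_i-\xi_i$. The $(\omega,\xi)$ subsystem is therefore autonomous and Hurwitz, with equilibrium $\omega=0$, $\xi=P^m$. When checking stability of the remaining dynamics we may set $\omega=\xi=0$.

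*Controller A.* Summing (1) and (4) over the terminals gives $\dot Q=\beta\Lambda$. Together with (5), this is an autonomous system with characteristic polynomial

$$
s^3+s^2+\beta K^Qs+\beta K^{Q,I},
$$

which is Hurwitz because $K^Q>K^{Q,I}>0$. On the invariant subspace $Q=\Lambda=\chi=0$ we have

$$
\frac{d}{dt}\,\frac12\sum_i\big(C_iV_i^2+\tilde C_i\psi_i^2\big)=-V^T\mathcal LV-K^V|V-\psi|^2 .
$$

The right side vanishes only if $V=\psi$ is a multiple of $1_n$, and then $Q=0$ forces $V=\psi=0$. Hence the whole closed loop is Hurwitz. At its equilibrium $\psi=V$, so $\lambda_i=\Lambda$ for all $i$ and $\tau E_0=Q=0$.

*Controller B.* The closed-loop matrix equals that of Controller A plus $\gamma$ times a fixed matrix. Since the closure of $\Theta$ is compact, this matrix is Hurwitz on the closure for all small $\gamma$. The equilibrium error is smooth in $(\gamma,\theta)$ and vanishes at $\gamma=0$. Thus $E$ and $\partial_\theta E$ are $O(\gamma)$, uniformly on $\Theta$.

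*Controller C.* The DC grid has characteristic polynomial $s\Delta(s)$, where $\Delta$ is Hurwitz of degree $n-1$. The transfer function from $\Lambda$ to $E_0$ is $h(s)/(s\Delta(s))$, with $\deg h\le n-1$ and residue

$$
r=\frac{h(0)}{\Delta(0)}=\beta\,\frac{\sum_if_i^V}{\sum_iC_i}>0
$$

at the origin. The closed-loop polynomial is $s^2\Delta(s)+(2\kappa s+\kappa^2)h(s)$. As $\kappa\to0$, $n-1$ of its roots tend to those of $\Delta$. The other two have the form $\kappa\zeta$, with $\zeta$ tending to the roots of $\zeta^2+2r\zeta+r$. So the polynomial is Hurwitz for small $\kappa$. At equilibrium $E_0=0$ and all marginal costs equal $\Lambda$.

*Controller D.* The differences between the copies of $\chi$ decay at rate $\gamma$. On the subspace where the copies agree, the dynamics are an $O(\gamma)$ perturbation of those of Controller C, and so are Hurwitz for small $\gamma$. At equilibrium all prices equal $-1_n^TP^m/\beta$, and (6) gives

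$$
E_0=\frac{\gamma\,1_n^TP^m}{\beta(\kappa^2+2\kappa\gamma)} .
$$

This tends to zero together with its derivative. ∎

### 3.3 Lower bounds

Fix any admissible controller and any $\theta\in\Theta$, and linearize the closed loop at its equilibrium. We keep the same symbols for the linearized variables, and apply three kinds of constant input:

- a load change $d$;
- current disturbances $w_i$, so that $J_i=\Gamma_iV+w_i$ both in the controller and in the voltage equation of terminal $i$;
- a bias $b_c$ on each channel, so that $c^+$ receives $\sigma_c+b_c$.

The Jacobian is nonsingular, so each input gives a unique steady state. Its error is linear in the inputs:

$$
E=Dd+\sum_iW_iw_i+\sum_cb_c\,p_c .\tag{7}
$$

Here $D=\partial E/\partial P^m$, and $p_c\in\mathbb R^n$ is the error caused by a unit bias on channel $c$.

**Lemma 1.** *Consider a steady state of the linearized loop with $b=0$ and arbitrary $d$ and $w$. For every $a\in\mathbb R^n$, with $A=\operatorname{diag}(a)$,*

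$$
\Phi(A\lambda,AV)=DAd+\sum_iW_i\big(a_iJ_i-\Gamma_iAV\big)+\sum_c(a_{c^+}-a_{c^-})\,\sigma_c\,p_c .\tag{8}
$$

*Proof.* Multiply every variable of terminal $i$ by $a_i$, including its load, its currents, and the signals that it sends and receives. The linearized plant and controller equations of terminal $i$ are homogeneous in these variables, so they still hold. The interconnection equations hold if we take the current disturbances to be $a_iJ_i-\Gamma_iAV$ and the biases to be $(a_{c^+}-a_{c^-})\sigma_c$. The scaled variables are therefore the steady state for these inputs and the load $Ad$. Now apply (7). ∎

We treat uncertain resistances first. For $a\in\mathbb R^n$ with $a_n=0$, and for $x,z\in\mathbb R^n$ indexed by $0,\dots,n-1$, define Strassen's tensor

$$
T(a,x,z)=\sum_{i=1}^{n-1}a_i\,(x_0z_i+x_iz_0).
$$

Call $\theta$ *regular* if the optimal voltages differ across every line. By (F2), this excludes only finitely many hyperplanes of loads for each $g$. Hence $\Theta$ contains regular points.

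**Lemma 2.** *Let the resistances be uncertain, and let $\theta\in\Theta$ be regular. There are constants $K_0\ge1$ and $0<\varepsilon_0\le1/K_0$, independent of the controller, with the following property. If an admissible controller satisfies*

$$
|E(\theta)|+\|\partial_\theta E(\theta)\|\le\varepsilon\le\varepsilon_0,\tag{9}
$$

*then there are linear forms $q_c$ with $|q_c|\le K_0|\nabla_\theta\sigma_c|$ such that, for all $a,x,z$ with $a_n=0$,*

$$
\Big|T(a,x,z)-\sum_c(a_{c^+}-a_{c^-})\,q_c(x)\,p_c^Tz\Big|\le K_0\,\varepsilon\,|a||x||z| .\tag{10}
$$

*Proof.* A controller with terminal measurements is a special case of one with line measurements, so we assume the latter. All $O(\cdot)$ constants below are independent of the controller.

Let $V^0$ be the equilibrium voltage at $\theta$. By (F1) and regularity, $|V_i^0-V_j^0|$ is bounded away from zero on every line when $\varepsilon_0$ is small. For $v\in\mathbb R^n$, define the current disturbance

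$$
w[v]_{ij}=-g_{ij}(v_i-v_j).
$$

In the linearized loop, this is precisely the effect of changing each $g_{ij}$ by $-g_{ij}(v_i-v_j)/(V_i^0-V_j^0)$. The input $(d,w[v])$ is thus a change of $\theta$ of size $O(|d|+|v|)$. By (9), it causes an error $O(\varepsilon)(|d|+|v|)$.

Given $x$, let $v$ be determined by $f_i^Vv_i=x_i$ for $1\le i<n$ and by $v\perp f^V$. We now choose $d$ so that all line currents vanish. Under the input $(d,w[v])$, the steady state satisfies

$$
P^{\rm gen}+d=\mathcal L(V-v),
$$

and its error equals $\Phi(\lambda,V-v)$. By (F1), $P^{\rm gen}$ differs by $O(\varepsilon)(|d|+|v|)$ from the optimal generation $P^*(d)$, whose entries are $-1_n^Td/(\beta f_i^P)$. The linear map

$$
(d,v)\mapsto(\lambda_n,\ P^{\rm gen}+d)\in\mathbb R\times1_n^\perp
$$

is therefore within $O(\varepsilon)$ of $(d,v)\mapsto(-1_n^Td/\beta,\ P^*(d)+d)$. The latter is an isomorphism in $d$. So, for small $\varepsilon_0$, there is a unique $d$ with $\lambda_n=x_0$ and $P^{\rm gen}+d=0$. It is linear in $x$, and $|d|=O(|x|)$.

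In this steady state, $V-v$ is a multiple of $1_n$, so $J_i=0$ for all $i$. Since its error is $O(\varepsilon)|x|$, we also have

$$
\lambda=x_01_n+O(\varepsilon)|x|,\qquad V=v+O(\varepsilon)|x| .
$$

Let $q_c(x)$ be the value of $\sigma_c$ in this steady state. It is the derivative of $\sigma_c(\theta)$ in a direction of size $O(|x|)$, which gives the bound on $|q_c|$.

Now apply Lemma 1. Because $J_i=0$, the current disturbance in (8) is $w[AV]$. The first two terms on the right of (8) are therefore $O(\varepsilon)|a||x|$. The left side is $\Phi(x_0a,Av)+O(\varepsilon)|a||x|$. Finally, $z^T\Phi(x_0a,Av)=T(a,x,z)$ when $a_n=0$. This proves (10). ∎

We shall need the rank of $\ell$ copies of $T$ that share the argument $a$. The case $\ell=1$ is the known rank of Strassen's tensor.

**Lemma 3.** *For $x_i,z_i\in\mathbb R^\ell$, the form*

$$
T_\ell(a,x,z)=\sum_{i=1}^{n-1}a_i\,(x_0^Tz_i+x_i^Tz_0)
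$$

*has rank at least $(2n-2)\ell$.*

*Proof.* Write $T_\ell=\sum_c\alpha_c(a)q_c(x)p_c(z)$. If $z_0=0$ and $T_\ell(\cdot,\cdot,z)=0$, then $z=0$. So the forms $p_c$ have no common nonzero root on the subspace $\{z_0=0\}$, and we can select $(n-1)\ell$ of them that form a basis of its dual. Their common kernel $Z$ is a complement of $\{z_0=0\}$. Hence $z_0$ takes every value on $Z$.

Suppose that $x_0=0$ and that $q_c(x)=0$ for every unselected $c$. Then $\sum_ia_ix_i^Tz_0=0$ for all $a$ and all $z\in Z$, so $x=0$. There are therefore at least $(n-1)\ell$ unselected terms. ∎

**Theorem 1.** *If the resistances are uncertain, then, with either kind of measurement,*

$$
N_{\rm exact}=2n-2,\qquad N_{\lim}=n .
$$

*Proof.* Controllers A and B give the upper bounds. For an exact controller, Lemma 2 applies with $\varepsilon=0$ and writes $T$ as a sum of one product per channel. Lemma 3 with $\ell=1$ then gives $N_{\rm exact}\ge2n-2$.

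If there are fewer than $n$ channels, some unit vector $z$ is orthogonal to all $p_c$. By (10), $\|T(\cdot,\cdot,z)\|\le K_0\varepsilon$. But $z\mapsto T(\cdot,\cdot,z)$ is injective, so $\varepsilon$ is bounded away from zero. Hence $N_{\lim}\ge n$. ∎

**Remark 1.** We count a signal once for each terminal that receives it. If multicast is free and only distinct signals are counted, both numbers in Theorem 1 become $n$. Indeed, $x\mapsto T(\cdot,x,\cdot)$ is injective, so for small $\varepsilon$ the $q_c$ in (10) span a space of dimension $n$. Copies of one signal have the same $q_c$. Controller A on a star uses exactly $n$ distinct signals.

When the resistances are known, the DC lines carry usable information. The next theorem says how much.

**Theorem 2.** *If the resistances are known, then, with either kind of measurement,*

$$
N_{\rm exact}=n+\rho-2,\qquad N_{\lim}=n-\rho_1 .
$$

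*Proof.* The upper bounds are given by Controller C, and by Controller B if $\rho_1=0$ or Controller D if $\rho_1\ge1$.

For the lower bounds, consider a steady state with $w=0$ and $b=0$, so that $J_i=\Gamma_iV$. Take $a=e_i$ in (8) and multiply by $z^T$. Put $\hat z_i=z_i$ for $1\le i<n$, and $\hat z_n=-\sum_{i=1}^{n-1}z_i$. We obtain

$$
\hat z_i\lambda_i+\mu_i(z)^TV=(z^TDe_i)\,d_i+\sum_{c^+=i}\sigma_c\,p_c^Tz-\sum_{c^-=i}\sigma_c\,p_c^Tz,\tag{11}
$$

where

$$
\mu_i(z)=z_0f_i^Ve_i-\Gamma_i^TW_i^Tz+e_ie_i^T\sum_j\Gamma_j^TW_j^Tz .
$$

By inspection,

$$
\mu_i(z)\in\mathcal M_i,\qquad \sum_i\mu_i(z)=z_0f^V.\tag{12}
$$

*Exact controllers.* Here $D=0$. By (F2), the steady states include $(\lambda,V)=(x_01_n,V)$ for all $x_0$ and all $V\perp f^V$.

Take $x_0=1$ and $V=0$ in (11). If $z_0=0$ and $z$ is orthogonal to every $p_c$, it follows that $z=0$. We can therefore select $n-1$ channels whose forms $p_c^Tz$ are a basis of the dual of $\{z_0=0\}$. There is then a vector $z$ with $z_0=1$ that is orthogonal to all the selected $p_c$. Fix this $z$.

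The unselected channels form an undirected multigraph on the terminals. Sum (11) over a connected component $S$ of this multigraph, with $x_0=0$. The selected channels contribute nothing, and the unselected ones cancel. Hence $\sum_{i\in S}\mu_i(z)$ is orthogonal to every $V\perp f^V$, and so equals $t_Sf^V$ for some scalar $t_S$.

By (12), the numbers $t_S$ sum to one. Some component thus has $t_S\ne0$, which makes it an observing set. It contains at least $\rho-1$ unselected channels. The total is at least $(n-1)+(\rho-1)$.

*Controllers that are exact in the limit.* Suppose that a sequence of controllers has at most $N<n$ channels and that $D\to0$. For each controller, choose a subspace of dimension $n-N$ that is orthogonal to all $p_c$. The injective linear map

$$
z\mapsto(z,\mu_1(z),\dots,\mu_n(z))
$$

sends it into the fixed space of tuples $(z,\mu_1,\dots,\mu_n)$ that satisfy (12). By compactness of the Grassmannian, a subsequence of these images converges to a subspace $\mathcal R$ of dimension $n-N$.

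For $z$ in the chosen subspaces, the right side of (11) is at most $\|D\||z||d|$ in absolute value. By (F1), the steady state under any fixed $d$ converges to the optimal one. So, by (F2), every element of $\mathcal R$ satisfies

$$
\hat z_ix_0+\mu_i^TV=0\qquad\text{for all } i,\ x_0\in\mathbb R,\ V\perp f^V .
$$

This gives $\hat z=0$ and $\mu_i=t_if^V$, where $t_i=0$ unless $\{i\}$ is observing. By (12), $z_0=\sum_it_i$. Hence $n-N=\dim\mathcal R\le\rho_1$. ∎

**Corollary 1.** *Let the resistances be known.*

1. *With line measurements, $N_{\rm exact}=n-2+\operatorname{dom}$ and $N_{\lim}=n-u$.*
2. *With terminal measurements, $N_{\rm exact}=2n-2-\nu$ for Lebesgue-almost every $g$. For these $g$, $N_{\lim}=n$ if $n\ge3$.*

*Proof.* With line measurements, $\mathcal M_i$ is spanned by the $e_j$ with $j\in\{i\}\cup\mathcal N_i$. All entries of $f^V$ are nonzero. A set is therefore observing if and only if it is dominating, which proves the first part.

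With terminal measurements, $\mathcal M_i$ is spanned by $e_i$ and $\mathcal Le_i$. So $S$ is observing if and only if the subvector $f^V_{S^c}$ lies in the range of the submatrix $\mathcal L_{S^c,S}$. The nonzero entries of this submatrix are the independent variables $-g_{ij}$. If $S^c$ can be matched into $S$, some minor of order $|S^c|$ is a nonzero polynomial in $g$. Then $S$ is observing for almost every $g$.

If $S^c$ cannot be matched into $S$, the range is a proper subspace for every $g$. Let $\Omega$ be a positive diagonal matrix indexed by $S^c$. Scaling the rows of the submatrix by $\Omega^{-1}$ is an invertible linear change of $g$. After this change, $S$ is observing if and only if $\Omega f^V_{S^c}$ lies in the original range. For each $g$, this happens only for a null set of $\Omega$. By Fubini's theorem, there is an $\Omega$ for which it happens only for a null set of $g$. Undoing the change of variables shows that $S$ is observing only for a null set of $g$.

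The largest set that can be matched into its complement has size $\nu$. Thus $\rho=n-\nu$ for almost every $g$. If $n\ge3$, then $\rho\ge n/2>1$, so $\rho_1=0$. ∎

**Remark 2.** Finding a minimum dominating set is NP-hard (Garey and Johnson, 1979). By Corollary 1, so is computing $N_{\rm exact}$ for known resistances and line measurements.

### 3.4 Precision analysis

We return to uncertain resistances, where Controller B saves $n-2$ channels. It does so by carrying the voltage information in the low-order digits of the price. We now show that a loss of this kind is unavoidable.

To first order, a unit change of $\theta$ moves $\sigma_c$ by up to $|\nabla_\theta\sigma_c|$. A bias on channel $c$ must be smaller than $\varepsilon/|p_c|$ to keep its effect below $\varepsilon$. Comparing this range with this resolution, we define the number of binary digits of channel $c$ at tolerance $\varepsilon$ as

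$$
B_c(\varepsilon)=\log_2\max\Big\{1,\ \frac{|p_c|\,|\nabla_\theta\sigma_c|}{\varepsilon}\Big\}.
$$

This quantity does not change if the signal is rescaled.

**Theorem 3.** *Let the resistances be uncertain, let $\theta\in\Theta$ be regular, and fix $N$. There is a constant $K(N)$, independent of the controller and of $\varepsilon$, such that every admissible controller with $N$ channels that satisfies (9) with $\varepsilon>0$ obeys*

$$
\sum_cB_c(\varepsilon)\ \ge\ (2n-2)\log_2\frac1\varepsilon-K(N).\tag{13}
$$

*Controller A attains the right side up to an additive constant.*

*Proof.* The last statement holds because Controller A has zero error and $2n-2$ channels, whose sensitivities do not depend on $\varepsilon$.

To prove (13), fix linear forms $\alpha_1,\dots,\alpha_N$ in $a$. Consider all $(\varepsilon,q,p)$ with $0<\varepsilon\le1$ and

$$
\Big\|T-\sum_c\alpha_c\otimes q_c\otimes p_c\Big\|\le\varepsilon .\tag{14}
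$$

We claim that on this set the function

$$
t=\varepsilon^{2n-2}\prod_c\max\{1,\ |q_c||p_c|/\varepsilon\}
$$

is bounded away from zero. The claim implies (13). Indeed, we apply it to (10), with $K_0\varepsilon$ in place of $\varepsilon$ and $\alpha_c(a)=a_{c^+}-a_{c^-}$. There are only finitely many choices of these $\alpha_c$, and $|q_c|\le K_0|\nabla_\theta\sigma_c|$.

Suppose that the claim is false. We use three standard facts (Bochnak et al., 1998; van den Dries, 1998):

- A semialgebraic subset of $(0,\infty)$ with infimum zero contains an interval $(0,t_0)$.
- A semialgebraic map has a semialgebraic right inverse on its image.
- A semialgebraic function on $(0,t_0)$ is, near zero, a convergent Laurent series in a root of its argument.

The set (14) and the function $t$ are semialgebraic. We thus obtain $\varepsilon(\delta)$, $q_c(\delta)$ and $p_c(\delta)$ satisfying (14) for small $\delta>0$, all given by convergent Laurent series, with $t=\delta^k$ for an integer $k\ge1$.

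Let $\ell$ be the order of $\varepsilon(\delta)$ at zero. Since $\varepsilon^{2n-2}\le t$, we have $\ell\ge1$. Discard the terms that vanish identically, and write the others as

$$
q_c\otimes p_c=\delta^{-o_c}\,\hat q_c(\delta)\otimes\hat p_c(\delta),
$$

where $o_c$ is an integer and $\hat q_c,\hat p_c$ are power series that are nonzero at $\delta=0$. Comparing orders in the definition of $t$ gives

$$
(2n-2)\ell-\sum_c\max\{0,\ \ell+o_c\}=k>0.\tag{15}
$$

Following Bini (1980), we now extract a coefficient. Substitute

$$
x(\delta)=\sum_{j=0}^{\ell-1}x^{(j)}\delta^j,\qquad z(\delta)=\sum_{j=0}^{\ell-1}z^{(j)}\delta^{\ell-1-j}
$$

into the trilinear form inside the norm in (14). That form is $O(\delta^\ell)$, so its coefficient of $\delta^{\ell-1}$ vanishes. The contribution of $T$ to this coefficient is $\sum_jT(a,x^{(j)},z^{(j)})$, which is $T_\ell$.

The contribution of term $c$ is $\alpha_c(a)$ times the coefficient of $\delta^{\ell-1+o_c}$ in the product of the power series $\hat q_c(x(\delta))$ and $\hat p_c(z(\delta))$. This coefficient is a sum of $\max\{0,\ell+o_c\}$ products of a linear form in $(x^{(j)})_j$ and a linear form in $(z^{(j)})_j$. By (15), $T_\ell$ then has rank less than $(2n-2)\ell$. This contradicts Lemma 3. ∎

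**Corollary 2.** *In the setting of Theorem 3, let $1\le N<2n-2$. For all sufficiently small $\varepsilon$, some channel satisfies*

$$
|p_c|\,|\nabla_\theta\sigma_c|\ \ge\ 2^{-K(N)/N}\,\varepsilon^{-(2n-2-N)/N}.
$$

*Proof.* The largest $B_c(\varepsilon)$ is at least $1/N$ times the right side of (13), which is positive for small $\varepsilon$. Exponentiate and multiply by $\varepsilon$. ∎

## 4. Example

We apply the results to the six-terminal test grid of Andreasson et al. (2015). Its lines are

$$
12,\ 13,\ 23,\ 24,\ 25,\ 26,\ 34,\ 35,\ 45,\ 56 .
$$

The lines $12$, $34$ and $56$ form a perfect matching, so $\nu=3$. Terminal 2 is the only terminal adjacent to all others, so $\operatorname{dom}=u=1$. Theorem 1 and Corollary 1 give the following minima.

| Case | $N_{\rm exact}$ | $N_{\lim}$ |
|---|---|---|
| Uncertain resistances | 10 | 6 |
| Known resistances outside a null set, terminal measurements | 7 | 6 |
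| Known resistances, line measurements | 5 | 5 |

For comparison, exchanging two variables in both directions over a connected graph on six terminals takes at least 20 channels.

The six-channel ring illustrates Theorem 3. Its equilibrium satisfies

$$
\lambda_i-\lambda_{i-1}=\gamma\tau f_i^VV_i,\qquad i=1,\dots,6,
$$

with indices taken cyclically. Summing these equations gives $E_0=0$ exactly, while the marginal costs differ by $O(\gamma)$. A bias $b$ on any one channel, however, makes the root regulate $Q+b/\gamma$ to zero, and so gives $E_0=-b/(\gamma\tau)$.

At a tolerance $\varepsilon$ proportional to $\gamma$, each ring channel therefore needs $2\log_2(1/\varepsilon)+O(1)$ digits. The ring needs $12\log_2(1/\varepsilon)+O(1)$ digits in total. The ten-channel tree needs $10\log_2(1/\varepsilon)+O(1)$, which is optimal by (13).

## 5. Discussion and Conclusions

We have determined the minimum number of scalar point-to-point channels for optimal frequency control through an MTDC grid, over all smooth time-invariant controllers with exponentially stable equilibria. With uncertain resistances, meeting the objective exactly takes $2n-2$ channels and meeting it in a limit takes $n$. The saving does not reduce the total precision required, to leading order. With known resistances, the minima are determined by the sets of terminals that can jointly measure the weighted mean voltage.

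The results concern the linear model (1). They do not cover time-varying or discontinuous controllers, or controllers that work only from specially chosen initial states. Theorem 3 bounds steady-state sensitivities and is not a bound on data rates. Controllers A–D were designed to attain the channel counts, without regard to transient performance or channel failures. The minimum number of channels that tolerates a given number of failures remains open, as does the counterpart of Theorem 3 for known resistances.
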